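# Existence and Uniqueness of Shortest Steps in the Extended Newton-type Method for Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended Newton-type method for $0\in f(x)+g(x)+F(x)$ accepts any Newton step whose length is within a factor $\eta$ of the infimum. Its convergence theorems assume $\eta>1$. We study the endpoint $\eta=1$ in real Banach spaces, assuming that $f$ and $g$ have Lipschitz derivatives and that the partial linearization at a solution has a pseudo-Lipschitz inverse. In every infinite-dimensional space we construct a problem with no shortest step at any point outside the solution set. In $L^p$, $2<p<\infty$, this happens for one scalar equation with quadratic $f$ and $g$. Among problems in which $F$ has convex graph, shortest steps always exist and are unique near the solution if and only if the norm has modulus of convexity of power type 2. If the space has a bump function with Lipschitz derivative, they always exist if and only if it is reflexive and asymptotically uniformly convex of power type 2.

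**Keywords:** Generalized equations, Extended Newton-type method, Lipschitz-like mappings, Nearest points, Uniform convexity

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, and let $\Omega$ be an open ball in $X$ or the whole space. Let $f,g:\Omega\to Y$, and let $F:X\rightrightarrows Y$ have closed graph. We consider the generalized equation
$$0\in f(x)+g(x)+F(x).\tag{1}$$
Argyros & Hilout (2008) linearized $f$ and replaced $g$ by a divided difference. The resulting set of steps at $x$ is
$$N(x)=\{d:\ 0\in f(x)+g(x)+(\nabla f(x)+[x+d,x;g])d+F(x+d)\}.$$
This set may contain many elements, and arbitrary choices need not give a convergent sequence. Khaton, Rashid & Hossain (2018) therefore restricted the choice as follows.

**Algorithm 1** (The EN-type Method)

Step 1. Fix $\eta\ge1$ and $x_0$, and start with $k=0$.
Step 2. Stop if $0\in N(x_k)$.
Step 3. Take $d_k\in N(x_k)$ with $\|d_k\|\le\eta\operatorname{dist}(0,N(x_k))$.
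Step 4. Put $x_{k+1}=x_k+d_k$, increase $k$ by one, and return to Step 2.

They proved local quadratic convergence under a pseudo-Lipschitz condition. The algorithm allows $\eta=1$, but all their theorems assume $\eta>1$. The same restriction appears in Rashid, Yu, Li & Wu (2013), where $g=0$.

The endpoint is the classical form of the method, and it is the natural way to single out one sequence. Robinson (1972) and Ferreira (2015) proved convergence with $\eta=1$ when $X$ is reflexive, $g=0$, and $F$ is constant and equal to a closed convex cone. Their sets $N(x)$ are convex. In Algorithm 1 the term $g$ enters implicitly, so $N(x)$ may be nonconvex even if $F=\{0\}$.

One might still expect a shortest step to exist at most points. If $f$ is affine, then $N(x)=S-x$, where $S$ is the solution set. Every nonempty closed subset of a uniformly convex space admits nearest points from a dense set of points (Stechkin, 1963; extended by Lau, 1978). For nonlinear $f$, however, the set moves with $x$.

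The purpose of this paper is to determine when the convergence theorem extends to $\eta=1$. For the problems of Definition 2.1 we obtain the following results.

- For general $F$, it extends if and only if $X$ is finite-dimensional. In every infinite-dimensional space, Hilbert space included, Step 3 can be impossible at *every* point that is not a solution (Theorem 3.2).
- In $L^p$, $2<p<\infty$, this total failure occurs for one scalar equation (Theorem 3.3). In Hilbert space with twice differentiable $f$, it requires $\dim Y=\infty$ (Proposition 3.1).
- For $F$ with convex graph, the method always generates exactly one sequence if and only if $X$ is 2-convex. If $X$ has a smooth bump, the method is always well defined if and only if $X$ is reflexive and asymptotically 2-convex (Theorem 3.4).

Some ingredients are known. Convergence is routine once shortest steps exist, and failure in nonreflexive spaces follows from James' theorem. The sufficiency of 2-convexity comes from comparing the nonconvexity of a set with the convexity of the ball, as in Balashov & Repovš (2010). The main contributions are the examples of total failure and the converse statements.

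Section 2 contains definitions and two lemmas. Section 3 proves the sufficient conditions, then gives the examples and the converses. Section 4 summarizes the results.

## 2. Preliminaries

We write $\mathbb B(x,r)$ for a closed ball and put $\mathbb B=\mathbb B(0,1)$. A divided difference satisfies $[x+d,x;g]d=g(x+d)-g(x)$. Hence, with
$$G_x(z):=f(x)+\nabla f(x)(z-x)+g(z)+F(z),\qquad z\in\Omega,$$
we have $N(x)=G_x^{-1}(0)-x$. Put $m(x):=\operatorname{dist}(0,N(x))$. A *shortest step* at $x$ is an element of $N(x)$ of norm $m(x)$.

**Definition 2.1.** Problem (1), with a given solution $\bar x\in\Omega$, is *regular* if:

(H1) $f$ and $g$ are Fréchet differentiable, and their derivatives are $L$-Lipschitz for some $L>0$;

(H2) $G_{\bar x}^{-1}$ is pseudo-Lipschitz around $(0,\bar x)$. That is, there is $M>0$ such that for $z$ near $\bar x$ and $y,y'$ near $0$ with $y\in G_{\bar x}(z)$, some $z'\in G_{\bar x}^{-1}(y')$ satisfies $\|z'-z\|\le M\|y-y'\|$.

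A regular problem is *convex* if $F$ has convex graph. It has *property (E)* if a shortest step exists at every point near $\bar x$. It has *property (U)* if exactly one exists at every such point.

When we speak of all problems on $X$, the space $Y$ is arbitrary.

**Remark 2.1.** Corollary 3.2 of Khaton et al. (2018) uses the condition
$$\|[x,y;g]-[u,v;g]\|\le\nu(\|x-u\|+\|y-v\|).$$
This is equivalent to $g$ having a Lipschitz derivative. In one direction, $\lim_{u,v\to x}[u,v;g]$ exists and is the derivative. In the other, take $[x,y;g]=\int_0^1\nabla g(x+s(y-x))\,ds$.

That paper also calls $g$ linear, although its estimates are written for the displayed condition. We do not impose linearity, but Theorem 3.2 also covers $g=0$. It further assumes that $\operatorname{dist}(0,f(x)+g(x)+F(x))\to0$ as $x\to\bar x$. Our positive results do not need this, and all our examples satisfy it.

**Definition 2.2.** (a) $X$ is *2-convex* if, for some $c>0$,
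$$\|(a+b)/2\|\le1-c\|a-b\|^2\qquad(a,b\in\mathbb B).$$

(b) $X$ is *asymptotically 2-convex* if, for some $c>0$,
$$\limsup_i\|u+v_i\|\ge1+c\tau^2$$
whenever $\|u\|=1$, $v_i\to0$ weakly, and $\|v_i\|\to\tau\le1$.

(c) A *smooth bump* is a function $\chi:X\to[0,1]$ with $\chi(0)=1$, support in $\mathbb B$, and Lipschitz derivative.

Condition (b) is the sequential form of asymptotic uniform convexity of power type 2; see Johnson, Lindenstrauss, Preiss & Schechtman (2002). We use four published facts.

1. Every nonreflexive space has a unit functional that does not attain its norm (James, 1964).
2. The norm of a nonzero reflexive space is Fréchet differentiable at some unit vector (see Deville, Godefroy & Zizler, 1993).
3. $L^p$ and $\ell^p$ are 2-convex for $1<p\le2$ (Ball, Carlen & Lieb, 1994). They have smooth bumps for $2\le p<\infty$ (Deville et al., 1993).
4. A continuous function on an open subset of a Hilbert space has a Fréchet subgradient at a dense set of points (Borwein & Preiss, 1987).

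The first lemma is the usual perturbation argument; compare Lemma 3.2 of Khaton et al. (2018).

**Lemma 2.1.** *For a regular problem there is $\rho>0$ with the following property. If $x,z\in\mathbb B(\bar x,\rho)$, $y\in G_x(z)$ and $\|y\|\le\rho$, then some $z'\in x+N(x)$ satisfies $\|z'-z\|\le2M\|y\|$.*

*Proof.* Write $G_x=G_{\bar x}+A_x$. The map $A_x$ is affine, with $\|\nabla A_x\|\le L\|x-\bar x\|$ and $\|A_x(\bar x)\|\le\frac L2\|x-\bar x\|^2$. Put $z_0=z$ and use (H2) to choose $z_{i+1}\in G_{\bar x}^{-1}(-A_x(z_i))$ with
$$\|z_1-z_0\|\le M\|y\|,\qquad \|z_{i+1}-z_i\|\le ML\rho\|z_i-z_{i-1}\|.$$
Take $\rho$ small, with $ML\rho\le\frac12$. Then all $z_i$ lie in $\mathbb B(\bar x,(1+2M)\rho)$ and $A_x(z_i)=O(\rho^2)$, so (H2) applies at every stage. The limit $z'$ lies in $G_x^{-1}(0)$ because $F$ has closed graph. □

Apply the lemma to $A_x(\bar x)\in G_x(\bar x)$. For $d\in N(x)$, apply it also to $f(x+d)-f(x)-\nabla f(x)d\in G_{x+d}(x+d)$. For $x$ near $\bar x$ and small $d\in N(x)$, this gives
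$$m(x)\le2\|x-\bar x\|,\qquad m(x+d)\le ML\|d\|^2.\tag{2}$$

**Lemma 2.2.** *Let $\Phi:X\to\mathbb R$ be continuous with $\Phi(0)=0$, and let $H$ be an increasing homeomorphism of $[0,\infty)$. Suppose that for every $r>0$ the supremum of $\Phi$ on $\mathbb B(0,r)$ equals $H(r)$ and is not attained. Then, for every $t>0$, neither $\{\Phi\ge t\}$ nor $\{\Phi=t\}$ has an element of least norm.*

*Proof.* Let $r=H^{-1}(t)$. Both sets miss $\mathbb B(0,r)$. By the intermediate value theorem, both meet every larger ball. □

## 3. Convergence Analysis of the EN-type Method with $\eta=1$

### 3.1 Quadratic Convergence

**Theorem 3.1.** *Consider a regular problem.*

*(a) If $\dim X<\infty$, it has property (E).*

*(b) If it is convex and $X$ is reflexive and asymptotically 2-convex, it has property (E).*

*(c) If it is convex and $X$ is 2-convex, it has property (U).*

*Under (E), Algorithm 1 with $\eta=1$ is well defined from every point near $\bar x$. Each such sequence stops at a solution or converges Q-quadratically to one. Under (U), the starting point determines the sequence.*

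*Proof.* Let $x$ be near $\bar x$ and put $m=m(x)$, which is small by (2). The set $N(x)$ is closed near the origin. This proves (a) and allows us to assume $m>0$.

Suppose the problem is convex. Let $w=\sum\lambda_id_i$ be a convex combination of elements of $N(x)\cap\mathbb B(0,2m)$. Convexity of the graph of $F$ gives
$$g(x+w)-\sum\lambda_ig(x+d_i)\in G_x(x+w).$$
This vector has norm at most $\frac L2\max_i\|d_i-w\|^2$. By Lemma 2.1,
$$m\le\|w\|+ML\max_i\|d_i-w\|^2.\tag{3}$$

For (c), take $d,d'\in N(x)$ with $R=\max(\|d\|,\|d'\|)\le2m$. Applying (3) to their midpoint gives
$$\Big(\frac cR-\frac{ML}4\Big)\|d-d'\|^2\le R-m.$$
For small $m$, every minimizing sequence is therefore Cauchy, and the minimizer is unique.

For (b), choose a minimizing sequence with $d_i\to d$ weakly and $\|d_i-d\|\to\tau\le2m$. Mazur's lemma and (3) give $m-\|d\|\le ML\tau^2$. Thus $m/2\le\|d\|\le m$ for small $m$. Put $u=d/\|d\|$ and $v_i=(d_i-d)/(4\|d\|)$. Then
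$$\|u+v_i\|\le\tfrac34+\frac{\|d_i\|}{4\|d\|},$$
so Definition 2.2(b) gives $m-\|d\|\ge c\tau^2/(4m)$. For small $m$, the two bounds force $\tau=0$. Hence $d$ is a shortest step.

Now assume (E). Choose $\hat\delta$ so small that (E) and (2) apply on $\mathbb B(\bar x,4\hat\delta)$ and $8ML\hat\delta\le1$. If $x_0\in\mathbb B(\bar x,\hat\delta)$, induction gives
$$\|d_0\|\le2\hat\delta,\qquad\|d_{k+1}\|\le ML\|d_k\|^2\le\tfrac14\|d_k\|,\qquad\|x_k-\bar x\|<4\hat\delta.$$
An infinite sequence therefore converges to some $x^*$, which solves (1) because $F$ has closed graph. Finally, $\|x_{k+1}-x^*\|\le\frac43\|d_{k+1}\|$ and $\|d_k\|\le\frac32\|x_k-x^*\|$. Hence $\|x_{k+1}-x^*\|\le3ML\|x_k-x^*\|^2$. □

### 3.2 Failure at Every Starting Point

The two examples below exploit the different treatment of $f$ and $g$. If $q$ is a continuous homogeneous quadratic map, then
$$-q(x)-\nabla q(x)d+q(x+d)=q(d).\tag{4}$$
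Putting $-q$ into $f$ and $q$ into $g$ leaves (1) unchanged. It adds to the subproblem a term that depends only on the step, so an obstruction at the origin is carried along with $x$.

**Theorem 3.2.** *Let $X$ be infinite-dimensional. There is a regular problem on $X$, whose solution set is a closed half-space, with no shortest step at any point outside that half-space. One can take $Y=\mathbb R\times X$, $f$ and $g$ polynomials of degree at most two, and $F$ constant. Alternatively, one can take $g=0$ with $F$ nonconstant.*

*Proof.* Given a unit functional $\ell$ and a Lipschitz function $\kappa:X\to\mathbb R$ with $\kappa(0)=0$, put $q(x)=\ell(x)x$ and
$$f=(\ell,-q),\qquad g=(0,q),\qquad F\equiv-\{(a,y):a+\kappa(y)\ge0\},\qquad\bar x=0.$$
Give $Y$ the sum norm. The solution set is $\{\ell\ge0\}$. By (4),
$$N(x)=\{d:\Phi(d)\ge-\ell(x)\},\qquad\Phi(d):=\ell(d)+\kappa(q(d)).$$
Replacing $(g,F)$ by $(0,g+F)$ changes none of the maps $G_x$. It therefore suffices to choose $\ell$ and $\kappa$ so that (H2) holds and Lemma 2.2 applies.

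If $X$ is not reflexive, take $\kappa=0$ and an $\ell$ that does not attain its norm. Then (H2) is immediate and $H(r)=r$. This problem is convex. From now on assume that $X$ is reflexive.

*Step 1. A scale on which the norm is almost linear.* Let the norm be Fréchet differentiable at the unit vector $u$, with derivative $\ell$. Put
$$\beta(d)=\|d\|-\ell(d),\qquad\pi d=d-\ell(d)u.$$
The function $\beta$ is convex and nonnegative, and $\beta(u+h)=o(\|h\|)$. Its Lipschitz constant on $\mathbb B(u,\delta)$ therefore tends to zero with $\delta$.

Choose a nondecreasing $\Delta:(0,\infty)\to(0,\frac12]$ such that $\beta$ is $s$-Lipschitz on $\mathbb B(u,4\Delta(s))$, and set $\sigma(r)=\int_0^r\Delta$. Then $\sigma$ is increasing and $\frac12$-Lipschitz, and $\sigma(r)\le r\Delta(r)\le r/2$. By homogeneity,
$$\beta\text{ is }r\text{-Lipschitz on }\mathbb B(ru,4\sigma(r)).\tag{5}$$

*Step 2. Definition of $\kappa$.* By Riesz's lemma there are $e_n\in\ker\ell$ of norm $\frac12$ whose mutual distances are at least $\frac14$. Put
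$$b(v)=\sup_n\big(1-\tfrac1n-8\|v-e_n\|\big)_+ .$$
This function is 8-Lipschitz and vanishes outside $\mathbb B$. At most one term is positive at each point, so $0\le b<1$ and $b(e_n)=1-\frac1n$.

Let $H(r)=r+r\sigma(r)$. For $\ell(d)>0$ define
$$w(d)=\big(H(\|d\|)-\ell(d)\big)\,b\Big(\frac{\pi d}{\sigma(\|d\|)}\Big).$$
Set $\kappa(y)=w\big(y/\sqrt{\ell(y)}\big)$ if $\ell(y)>0$, and $\kappa(y)=0$ otherwise. Then $\kappa(q(d))=w(d)$ whenever $\ell(d)>0$.

*Step 3. $\kappa$ is Lipschitz.* Write $\operatorname{lip}$ for the pointwise Lipschitz constant. Let $\ell(d)>0$, $r=\|d\|$ and $\sigma=\sigma(r)$. If $\|\pi d\|>\sigma$, then $w$ vanishes near $d$.

Otherwise $0\le r-\ell(d)\le\sigma$, so $\ell(d)\ge r/2$ and $\|d-ru\|\le2\sigma$. The first factor of $w$ equals $\beta(d)+r\sigma$. By (5), it is at most $3r\sigma$ and its pointwise Lipschitz constant is at most $2r$. The argument of $b$ has pointwise Lipschitz constant at most $3/\sigma$. Hence
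$$\operatorname{lip}w(d)\le2r+3r\sigma\cdot8\cdot3/\sigma=74r.$$
At $y=q(d)$, the map $y\mapsto y/\sqrt{\ell(y)}$ has derivative of norm at most
$$\frac1{\ell(d)}+\frac r{2\ell(d)^2}\le\frac4r.$$
Thus $\operatorname{lip}\kappa\le296$ on $\{\ell>0\}$.

The function $\kappa$ vanishes outside the cone $\{\ell(y)\ge\|y\|/2\}$. Also $0\le\kappa(y)\le3\|y\|$, because $3r\sigma\le3\ell(d)r=3\|q(d)\|$ at the points just considered. So $\operatorname{lip}\kappa\le296$ everywhere, and $\kappa$ is 296-Lipschitz.

*Step 4. Regularity.* We have $(a,y)\in G_0(z)$ exactly when
$$\ell(z)-a+\kappa(q(z)-y)\ge0.$$
The left side is 296-Lipschitz in $(a,y)$. Since $\|\nabla q(z)\|\le2\|z\|$, it increases at rate at least $\frac12$ when $z$ moves in the direction $u$ near the origin. This proves (H2).

*Step 5. Nonattainment.* If $\ell(d)>0$, then $b<1$ gives $\Phi(d)<H(\|d\|)$. If $\ell(d)<0$, then $\Phi(d)<\Phi(-d)$ because $q$ is even. If $\ell(d)=0$, then $\Phi(d)=0$. Hence $\Phi<H(r)$ on $\mathbb B(0,r)$ for every $r>0$.

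Choose $t_n>0$ so that $d_n=t_nu+\sigma(r)e_n$ has norm $r$. Then $\Phi(d_n)\ge(1-\frac1n)H(r)$. Lemma 2.2 now applies. □

In $L^p$ the set-valued term can be dispensed with. The oscillation used in the next proof is that of Bolza's classical example in the calculus of variations.

**Theorem 3.3.** *Let $X=L^p(0,3)$ with $2<p<\infty$. There is a convex problem with $Y=\mathbb R$, $F\equiv\{0\}$ and quadratic $f,g$, whose solution set is a hyperplane, with no shortest step at any point outside that hyperplane.*

*Proof.* Identify $d$ with its three restrictions $(d_0,d_1,d_2)$ to unit intervals. For $v\in L^p(0,1)$ put
$$B(v)=\int_0^1v^2-\int_0^1\Big(\int_0^sv\Big)^2ds.$$
Then $0\le B(v)<\|v\|_p^2$ for $v\ne0$. The Rademacher functions $v_k$ satisfy $\|v_k\|_p=1$ and $B(v_k)\to1$.

Set $\ell(d)=\int_0^1d_0$ and $q(d)=B(d_1)-B(d_2)$. Take $f=\ell-q$, $g=q$ and $\bar x=0$. The function $G_0=\Phi:=\ell+q$ is smooth with nonzero derivative at the origin, so (H2) holds. By (4), $N(x)=\{\Phi=-\ell(x)\}$.

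The isometry $(d_0,d_1,d_2)\mapsto(-d_0,d_2,d_1)$ changes the sign of $\Phi$, so we may assume $\ell(x)<0$. Define
$$H(r)=\max\{a+b^2:\ a,b\ge0,\ a^p+b^p\le r^p\}.$$
This is an increasing homeomorphism of $[0,\infty)$. For $r>0$ we have $H(r)>r$, because $(r^p-b^p)^{1/p}+b^2=r+b^2-O(b^p)$ and $p>2$.

Let $\|d\|\le r$. If $d_1=0$, then $\Phi(d)\le r<H(r)$. Otherwise,
$$\Phi(d)<\|d_0\|_p+\|d_1\|_p^2\le H(r).$$
For a maximizing pair $(a,b)$, we have $\Phi(a,bv_k,0)\to H(r)$. Lemma 2.2 completes the proof. □

In Hilbert space, no finite-dimensional $Y$ can give such an example with twice differentiable $f$. The proof adapts the subgradient method that Borwein & Fitzpatrick (1989) used for a fixed set.

**Proposition 3.1.** *Consider a regular problem with $X$ a Hilbert space, $\dim Y<\infty$, and $f$ twice Fréchet differentiable. Then shortest steps exist on a dense subset of a neighborhood of $\bar x$.*

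*Proof.* For $d\in N(x)$, the set $G_{x+h}(x+d)$ contains
$$f(x+h)-f(x)-\nabla f(x+h)h+(\nabla f(x+h)-\nabla f(x))d.$$
For $x$ near $\bar x$ and small $d,h$, Lemma 2.1 gives
$$m(x+h)\le\|d-h\|+2M\|(\nabla f(x+h)-\nabla f(x))d\|+ML\|h\|^2.\tag{6}$$
In particular, $m$ is continuous near $\bar x$. It suffices to treat a point $x$ where $m$ has a Fréchet subgradient $\xi$ and $m(x)>0$.

Let $(d_n)$ be a minimizing sequence, and put $T_nv=\nabla^2f(x)[v,d_n]$. Use (6) with $h=s_nv$, where $\|v\|=1$ and $s_n=(\|d_n\|-m(x))^{1/2}+1/n$. Dividing by $s_n$ gives, uniformly in $v$,
$$\big\langle\xi+d_n/\|d_n\|,\,v\big\rangle\le2M\|T_nv\|+o(1).$$
By the Hahn–Banach theorem, $\xi+d_n/\|d_n\|-T_n^*y_n^*\to0$ for some $y_n^*\in Y^*$ with $\|y_n^*\|\le2M$. Pass to a subsequence with $y_n^*\to y^*$.

Define $P$ by $\langle Pd,v\rangle=y^*(\nabla^2f(x)[v,d])$. Then $\|P\|\le2ML$ and $(I/m(x)-P)d_n\to-\xi$. For $x$ near $\bar x$ this operator is invertible, so $d_n$ converges to a shortest step. □

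### 3.3 Necessity of the Convexity Conditions

For $\phi:X\to\mathbb R$, let $|\phi|$ be the largest of $\sup_x|\phi(x)|$, $\sup_x\|\nabla\phi(x)\|$ and the Lipschitz constant of $\nabla\phi$. We first show that a flat part of the sphere gives a slightly bent half-space without a unique nearest point.

**Lemma 3.1.** *Let $X$ be reflexive and $0<\varepsilon\le\frac12$. Assume one of the following:*

*(i) $X$ is not 2-convex;*

*(ii) $X$ has a smooth bump and is not asymptotically 2-convex.*

*Then there are a unit functional $\ell$ and a function $\phi$ with $|\phi|\le\varepsilon$ such that $A=\{\ell+\phi\ge1\}$ is at distance 1 from the origin. The set $A$ contains two distinct unit vectors in case (i), and none in case (ii).*

*Proof.* Fix a small $\theta>0$. We first find $\tau\in(0,2]$, a unit functional $\ell$, points $a_i\in\mathbb B$, and functions $\chi_i:X\to[0,1]$ with disjoint supports such that
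$$\ell(a_i)\ge1-h,\qquad\chi_i(a_i)=1,\qquad|\chi_i|\le C\tau^{-2},\qquad\text{where }h:=2\theta\tau^2.\tag{7}$$
Here $C$ does not depend on $\theta$.

In case (i), choose $a_1,a_2\in\mathbb B$ with $\|a_1+a_2\|>2-2\theta\tau^2$, where $\tau=\|a_1-a_2\|$. Let $\ell$ and $\psi$ be unit functionals norming $a_1+a_2$ and $a_1-a_2$, respectively. Put $\chi_i(d)=\chi(3\psi(d-a_i)/\tau)$, where $\chi$ is a smooth bump on $\mathbb R$.

In case (ii), choose $u$, $v_i$ and $\tau$ violating Definition 2.2(b) with $c=\theta$. Let $\ell$ norm $u$. After passing to a subsequence,
$$\|u+v_i\|\le1+\theta\tau^2,\qquad|\ell(v_i)|\le\theta\tau^2,\qquad\|v_i-v_k\|\ge\tau/2\quad(i\ne k).$$
Put $a_i=(u+v_i)/(1+\theta\tau^2)$ and $\chi_i(d)=\chi(16(d-a_i)/\tau)$, where $\chi$ is a smooth bump on $X$. These supports are uniformly separated, and (7) holds.

In both cases $\mu_i(s)=\sup_{\mathbb B}(\ell+s\chi_i)$ is continuous, with $\mu_i(0)=1$ and $\mu_i(2h)\ge1+h$. Choose $s_i\in[0,2h]$ such that $\mu_i(s_i)=1+h$ in case (i), and $\mu_i(s_i)=1+h-h/i$ in case (ii). Put
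$$\phi=\sum_is_i\chi_i-h.$$
Then $|\phi|\le8(C+1)\theta\le\varepsilon$ for small $\theta$, and $\sup_{\mathbb B}(\ell+\phi)=1$.

The function $\ell+\phi$ increases at rate at least $\frac12$ along a unit vector at which $\ell$ attains its norm. Hence $\operatorname{dist}(0,A)=1$.

In case (ii), $\ell+\phi<1$ throughout $\mathbb B$. In case (i), each $\ell+s_i\chi_i$ is weakly continuous and attains its maximum on $\mathbb B$, necessarily at a point where $\chi_i>0$. This gives two distinct points of $A\cap\mathbb B$. □

The functional in Lemma 3.1 depends on $\varepsilon$, and these functionals may tend weakly to zero. The next lemma places infinitely many of the bent half-spaces in one regular problem.

**Lemma 3.2.** *Let $X$ be reflexive. Under assumption (i) or (ii) of Lemma 3.1, there are a convex problem on $X$ and points $x_n\to\bar x$ with at least two shortest steps in case (i), and with none in case (ii).*

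*Proof.* Either assumption implies $\dim X\ge2$. Take $\ell_j,\phi_j,A_j$ from Lemma 3.1 with $|\phi_j|\to0$, and unit vectors $u_j$ with $\ell_j(u_j)=1$. We may assume that $\ell_j\to\ell$ weakly. Put $\lambda=\|\ell\|\in[0,1]$.

Choose independent unit vectors $e_1,e_2$ with $\ell(e_1)=0$ and $\ell(e_2)=\lambda$. Let $e_1^*,e_2^*$ be biorthogonal functionals, of norm at most $\Gamma$, where $\Gamma\ge1$. Set
$$\rho_n=4^{1-n}\rho_1,\qquad r_n=\rho_n^4,\qquad p_n=\rho_ne_1+\rho_n^2e_2.$$
The number $\rho_1>0$ is fixed small enough, in terms of $\Gamma$, for the estimates below.

*Step 1. Choice of a subsequence.* We pass to a subsequence, again indexed by $n$, with $|\phi_n|\le r_n$. At the same time we choose sets $W_n\subset A_n\cap\mathbb B(0,2)$ such that, for every $k$,
$$|(\ell_k-\ell)(v)|\le2\rho_k^3\quad\text{for }v\in\{e_1,e_2\}\cup\bigcup_{n<k}\big(\{u_n\}\cup W_n\big).\tag{8}$$
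In case (i), $W_n$ consists of two unit vectors. Then (8) imposes finitely many conditions at each stage, and weak convergence lets us meet them.

In case (ii), $W_n$ will be a subsequence of a weakly convergent minimizing sequence for $A_n$. Call its weak limit $a_n^\infty$. At stage $k$, choose $\ell_k$ so that $|(\ell_k-\ell)(v)|\le\rho_k^3$ for $v=e_1,e_2$, for $v=u_n,a_n^\infty$ with $n<k$, and for the finitely many vectors already placed in the sets $W_n$. Then, for each $n\le k$, add to $W_n$ a later term $a$ of its sequence such that
$$|(\ell_i-\ell)(a-a_n^\infty)|\le\rho_i^3\qquad(i\le k).$$
This yields (8), and $\operatorname{dist}(0,W_n)=1$.

*Step 2. A convex set.* Define
$$t_n=\rho_ne_2^*-2\rho_n(\lambda+\rho_n)e_1^*,\qquad\alpha_n(z)=(\ell_n+t_n)(z-p_n),$$
and let $K=\{z:\alpha_n(z)\ge0\text{ for all }n\}$. Then $\|t_n\|\le5\Gamma\rho_n$, and direct calculation gives
$$(\ell+t_k)(p_n-p_k)=(\lambda+\rho_k)(\rho_n-\rho_k)^2.\tag{9}$$
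The same identity holds with $p_n$ and $\rho_n$ replaced by zero. Together with (8), it gives $\alpha_k(0)\ge\rho_k^3-4\rho_k^4\ge0$. Thus $0\in K$.

*Step 3. The problem.* Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that is supported in $[-\frac12,\frac12]^2$ and equals 1 on $[-\frac14,\frac14]^2$. Put $x_n=p_n-r_nu_n$ and
$$\gamma_n(z)=r_n\phi_n\Big(\frac{z-x_n}{r_n}\Big)-t_n(z-p_n),$$
$$g_n(z)=\chi\Big(\frac{e_1^*(z-p_n)}{\rho_n},\frac{e_2^*(z-p_n)}{\rho_n}\Big)\,\gamma_n(z)\,\frac{u_n}{1+t_n(u_n)}.$$
On the support of the cutoff, $|\gamma_n|\le4\rho_n^2$ and $\|\nabla\gamma_n\|\le6\Gamma\rho_n$. Also $\nabla\gamma_n$ is 1-Lipschitz, because $|\phi_n|\le r_n$. Hence
$$\|g_n\|\le C\rho_n^2,\qquad\|\nabla g_n\|\le C\rho_n,\qquad\nabla g_n\text{ is }C\text{-Lipschitz},$$
where $C$ depends only on $\Gamma$ and $\chi$.

The supports lie in the disjoint slabs $\rho_n/2\le e_1^*(z)\le3\rho_n/2$. Therefore $g=\sum g_n$ has a $2C$-Lipschitz derivative, $g(0)=0$, and $\|\nabla g\|\le C\rho_1\le\frac12$.

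Take $Y=X$, $f=I$, $F\equiv-K$ and $\bar x=0$. The map $I+g$ is bijective with a 2-Lipschitz inverse, and $G_x^{-1}(y)=(I+g)^{-1}(y+K)$. So this is a convex problem, and
$$N(x)=\{d:\ x+d+g(x+d)\in K\}.$$

*Step 4. The steps at $x_n$.* Let $z=x_n+r_na$ with $\|a\|\le2$. The $n$-th cutoff equals 1 at $z$, so
$$\alpha_n(z+g(z))=r_n\big(\ell_n(a)+\phi_n(a)-1\big).\tag{10}$$
Consequently $N(x_n)\cap\mathbb B(0,2r_n)\subset r_nA_n$.

Now let $a\in W_n$, so that (10) is nonnegative. Since $|\gamma_n(z)|\le r_n$, we can write
$$z+g(z)=p_n+\xi,\qquad\xi=r_na+su_n,\qquad|s|\le3r_n.$$
In particular $\|\xi\|\le5r_n$. Fix $k\ne n$ and put $R=\max(\rho_n,\rho_k)$. By (9),
$$\alpha_k(p_n+\xi)=(\lambda+\rho_k)(\rho_n-\rho_k)^2+(\ell_k-\ell)(p_n-p_k)+(\ell+t_k)(\xi)+(\ell_k-\ell)(\xi).$$
The four terms are estimated as follows.

- The first is at least $\frac12(\lambda+\rho_k)R^2$.
- By (8), the second has modulus at most $4\rho_kR^3$.
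- The third has modulus at most $25\Gamma(\lambda+\rho_k)R^3$.
- The fourth has modulus at most $8r_n\rho_k^3$ if $k>n$, by (8), and at most $10r_n$ if $k<n$. Both bounds are at most $10\rho_kR^3$.

For $\rho_1\le1/(78\Gamma)$ the sum is nonnegative. Thus $z+g(z)\in K$, and we have proved
$$r_nW_n\subset N(x_n)\cap\mathbb B(0,2r_n)\subset r_nA_n.$$
It follows that $m(x_n)=r_n$. There are at least two shortest steps in case (i), and none in case (ii). □

**Theorem 3.4.** *Let $X$ be a real Banach space.*

*(a) Every convex problem on $X$ has property (U) if and only if $X$ is 2-convex.*

*(b) Suppose that $X$ has a smooth bump. Every convex problem on $X$ has property (E) if and only if $X$ is reflexive and asymptotically 2-convex.*

*Proof.* Sufficiency is Theorem 3.1. If $X$ is not reflexive, the convex problem at the start of the proof of Theorem 3.2 fails (E), and hence (U). If $X$ is reflexive, necessity follows from Lemma 3.2. □

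**Corollary 3.1.** *Let $X=\ell^p$ or $L^p(0,1)$, with $1\le p\le\infty$. If $1<p\le2$, every convex problem on $X$ has property (U). For every other $p$, and for every equivalent norm on $X$, some convex problem fails property (E).*

*Proof.* The first assertion follows from 2-convexity. For $p=1,\infty$ the space is not reflexive.

Let $2<p<\infty$. Having a smooth bump does not depend on the equivalent norm, and $L^p$ contains $\ell^p$. By Theorem 3.4(b), it suffices to show that no equivalent norm on $\ell^p$ is asymptotically 2-convex.

Suppose that one is. Pass to a subsequence of the unit vector basis with $\|e_i\|\to\tau>0$. For every $x$ with $\|x\|\ge\tau$, Definition 2.2(b) gives arbitrarily large $i$ with
$$\|x+e_i\|^2\ge\|x\|^2+c\tau^2.$$
Starting from a fixed vector, we can thus add $n$ distinct basis vectors and obtain norm at least $\tau\sqrt{cn}$. That norm is $O(n^{1/p})$, a contradiction. □

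## 4. Concluding Remarks

The hypothesis $\eta>1$ in the local convergence theorem of Khaton et al. (2018) can be replaced by $\eta\ge1$, for all regular problems on $X$, exactly when $X$ is finite-dimensional. In every other space, Algorithm 1 with $\eta=1$ may be unable to take its first step from any point that is not already a solution.

When $F$ has convex graph and $g$ is affine, reflexivity guarantees shortest steps. Allowing a nonlinear $g$ changes this. The exact condition for a uniquely determined sequence is then 2-convexity. In $\ell^p$ and $L^p$ with $p>2$, no equivalent norm guarantees even existence.

Two limitations remain. The examples of Lemma 3.2 fail at a sequence of points tending to the solution, whereas those of Theorems 3.2 and 3.3 fail at every non-solution. Also, for reflexive spaces without a smooth bump we have proved only that asymptotic 2-convexity is sufficient for (E), and we do not determine the exact condition there.
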